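# The Communication Complexity of Distributed Experts for Every Aggregation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem, the cost of each of $n$ experts is a function $f$ of data spread over $s$ servers, and a coordinator wants low regret with little communication. Known protocols treat particular functions, such as the sum and the $\ell_p$ norms, and the known lower bound for general $n$ limits the servers' memory. We characterize the tradeoff between regret and communication against a strong adaptive adversary for **every** $f$. In the broadcast model it is given, up to polylogarithmic factors in both quantities, by one formula in the static communication complexity of estimating a single day's costs. The formula also holds in the message-passing model when one server can move $f$ across its range and the target regret is at most $1/s$. The lower bound is unconditional, and it lifts static communication lower bounds to online learning. As applications, we obtain near-tight bounds for all symmetric norms, for all quantiles, and for costs defined by set disjointness.

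## 1 Introduction

In prediction with expert advice, a learner follows one of $n$ experts on each of $T$ days. Its average regret $R$ is its excess cost per day over the best fixed expert. When all costs are visible, the Exponential Weights Algorithm (EWA) attains the optimal regret $O(\sqrt{\log n/T})$ (Cesa-Bianchi and Lugosi, 2006).

Jia et al. (2024) introduced a version in which each cost is an aggregate $f$ of data held by $s$ servers. They asked how much communication a coordinator needs for regret $R$. They designed separate protocols for the sum, the maximum and the $\ell_p$ norms. These are stated for a *strong adversary*, who sees the coordinator's distribution before choosing the day's data. They also proved an $\Omega(n/R^2)$ lower bound for servers with small memory. Woodruff and Zhou (2026) gave further protocols for $\ell_p$ norms.

This leaves two general questions. First, a cost may be a median over sites, a risk measure, or the error of a model whose features are split among the sites. Which property of $f$ decides how much communication learning needs? Second, a server with memory can summarize many days in one message and can correct its earlier errors. Can this beat estimating the costs one day at a time?

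We answer both questions with one formula. Let $h_a(z)=\min\{|z|,\,z^2/a\}$. Call $y$ an *$(a,\rho)$-estimate* of a cost vector $l\in[0,1]^n$ if

$$y_i\le l_i+a\ \text{ for all } i,\qquad\text{and}\qquad \frac1n\sum_{i=1}^n h_a(y_i-l_i)\le\rho. \tag{1}$$

Let $\mathsf E(a,\rho)$ be the randomized communication complexity of computing such an estimate from one day's data. This is a static problem, with no horizon and no adaptivity. We show that the communication needed for regret about $\rho$ is

$$\Gamma(\rho)=\max_{k\in\mathbb N,\ 1\le k\le\rho^{-2}}\ k\cdot\mathsf E(k\rho,\rho). \tag{2}$$

Table 1 gives the general bounds. Here $\kappa$ is the least number of servers whose data must change to move $f$ from its minimum to its maximum. It equals $1$ for all the norms and quantiles considered below. The term $ns/R$ is dominated by $\Gamma(R)$ when $R\le1/s$.

**Table 1.** Bounds for an arbitrary $f$. In each row, $\Gamma$ is measured in that row's model.

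| Model | Lower bound for regret $R$ | Upper bound for regret $O(R\log\frac1R)$ |
|---|---|---|
| Broadcast | $\Omega(\Gamma(O(R)))$ | $\tilde O(\Gamma(R))$ |
| Message-passing | $\tilde\Omega(\Gamma(O(R))/\kappa)$ | $\tilde O(\Gamma(R)+ns/R)$ |

The lower bounds allow unlimited memory and interaction. The servers in our broadcast protocol store nothing between days, so server memory gives essentially no advantage in that model. Table 2 lists explicit consequences.

**Table 2.** Communication for regret $R$.

| Aggregation function | Model | Bits |
|---|---|---|
| Any nonconstant $f$, even with $s=1$ | both | $\Omega(n/R^2)$ |
| Any symmetric norm | broadcast | $\tilde\Theta((n+s)/R^2)$ |
| $r$-th largest or smallest, $r\le(s+1)/2$ | broadcast | $\tilde\Theta((nr+s)/R^2)$ |
| Median | both | $\tilde\Theta(ns/R^2)$ |
| Two-server Boolean $f$ of information complexity $I$ | both | $\Omega(nI/R^2)$ |
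| Disjointness of two subsets of $[d]$ | both | $\tilde\Theta(nd/R^2)$ |

## 2 Related Work

**Distributed learning with expert advice.** Kanade et al. (2012) study costs that arrive at one server per day, and prove an unconditional lower bound for two experts and an adaptive adversary. The work closest to ours is Jia et al. (2024), which we compare in Appendix C. Woodruff and Zhou (2026) give a message-passing protocol for $\ell_p$ costs with $\tilde O((n+s)\max\{s^{1-2/p},1\}/R^2)$ bits, under a different normalization of the costs. None of these works treats an arbitrary $f$.

**Memory-bounded learning.** Srinivas et al. (2022), Peng and Zhang (2023) and Peng and Rubinstein (2023) prove memory lower bounds for the experts problem. Their adaptive adversaries, where used, penalize the experts that the learner favors, and so does ours. The new step is to read an estimate of the input off the penalties.

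**Composition theorems.** Direct sum theorems (Bar-Yossef et al., 2004; Braverman and Rao, 2011) and gap-majority lemmas (Sawettamalya and Yu, 2026) relate many copies of a two-party function to its information complexity. Our reduction is between communication costs. It applies to real-valued functions of any number of parties, and it has a matching converse.

**Estimators.** Our protocol uses three known ideas. Sampling days comes from label-efficient prediction (Cesa-Bianchi et al., 2005). Sampling one term of a telescoping sum is randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), which Zukerman et al. (2025) apply to gradient compression. Damping large estimates is in the spirit of implicit exploration (Neu, 2015).

## 3 Preliminaries and Notation

Experts are indexed by $i\in[n]$ with $n\ge2$, servers by $j\in[s]$, and days by $t\in[T]$. A tilde hides factors polylogarithmic in $nsT$ and in the inverse failure probability.

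### 3.1 Distributed Experts Problem

Let $\mathcal X\subseteq\mathcal X_1\times\dots\times\mathcal X_s$ be finite, and let $f$ be any nonconstant real function on $\mathcal X$. We rescale so that $\min f=0$ and $\max f=1$. Fix $\xi^0,\xi^1\in\mathcal X$ with $f(\xi^0)=0$ and $f(\xi^1)=1$ that differ in as few coordinates as possible. That number of coordinates is $\kappa$.

**Definition 3.1 (Strong adversary).** Day $t$ has four steps.

1. The coordinator announces a distribution $p^t$ on $[n]$.
2. The adversary, knowing $p^1,\dots,p^t$, picks $x_1^t,\dots,x_n^t\in\mathcal X$. Server $j$ sees coordinate $j$ of each. Expert $i$ has cost $l_i^t=f(x_i^t)$.
3. An expert $i_t\sim p^t$ is drawn with fresh coins.
4. The parties communicate.

The regret is $\frac1T\big(\sum_t l^t_{i_t}-\min_i\sum_t l_i^t\big)$.

The parties share public coins and know the current day. Based on the coins and the bits exchanged so far, the coordinator either ends the day or chooses a server to exchange the next bit with. A server may use everything it has ever seen.

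**Message-passing model.** A bit is seen only by the coordinator and the chosen server.

**Broadcast model.** Every bit is seen by everyone.

The cost of a protocol is its worst-case total number of bits. Let $\mathsf C(R)$ be the least cost of a protocol that has regret at most $R$ with probability at least $9/10$ against every strong adversary.

### 3.2 One-Day Estimation

A *one-day protocol* receives $x\in\mathcal X^n$, distributed as above, and the coordinator outputs $y\in[0,1]^n$. Write $l_i=f(x_i)$. Each quantity below is the least cost of a public-coin one-day protocol that meets the stated guarantee on every $x$.

- $\mathsf E(a,\rho)$: condition (1) holds with probability at least $2/3$.
- $\mathsf E_\infty(\epsilon)$: $\|y-l\|_\infty\le\epsilon$ with probability at least $2/3$.
- $\mathsf M(\gamma)$: $\mathbb E\,\|y-l\|_2^2/n\le\gamma$.

The first defines $\Gamma$ through (2). The other two are convenient for bounding $\Gamma$. Put

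$$\Gamma_\infty(\rho)=\max_{1\le k\le\rho^{-2}}k\cdot\mathsf E_\infty(\sqrt k\,\rho).$$

An error of at most $\sqrt k\rho$ in every coordinate gives a $(k\rho,\rho)$-estimate, so $\Gamma\le\Gamma_\infty$.

Condition (1) is asymmetric for a reason. Overestimating a single cost can hide the best expert. Underestimating a small fraction of the costs misplaces only a small fraction of the weight.

## 4 Proposed Algorithm

### 4.1 Overview

Following the naming of Jia et al., we call our protocol DEWA-F. Fix a target $\rho$ and a failure parameter $\delta$, and set

$$\Lambda=\ln(n/\delta),\qquad U=\lceil\log_2\rho^{-2}\rceil,\qquad a_u=2^u\rho,\qquad q_u=2^u\Lambda/T.$$

Level $u$ uses an optimal one-day protocol for $(a_u,\rho)$-estimates. For $u<U$ this costs at most $2^{-u}\Gamma(\rho)$ bits, so we can afford it on about $2^u\Lambda$ random days. On such a day, the coordinator updates its weights by the difference between the estimates at levels $u$ and $u+1$. In expectation, these differences add up to the finest estimate.

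### 4.2 Weighted Estimates

Condition (1) averages uniformly over the experts, whereas the learner needs accuracy under its current distribution $p$. We therefore copy the heavy experts. Suppose all parties know positive integers $m_i\ge np_i$ with $\sum_i m_i\le4n$.

The routine $\mathrm{Est}(u)$ lists $m_i$ copies of each $x_i$, pads the list with $\xi^0$ to length $4n$, and cuts it into four groups of size $n$. It runs the level-$u$ protocol $K$ times on each group and takes coordinatewise medians. For each expert, it returns the median over that expert's copies.

**Lemma 4.1.** $\mathrm{Est}(u)$ uses at most $4K\,\mathsf E(a_u,\rho)$ bits. With probability at least $1-4e^{-K/113}$, its output $y$ satisfies

$$y_i\le l_i+a_u\ \text{ for all } i,\qquad \sum_i p_i\,h_{a_u}(y_i-l_i)\le80\rho. \tag{3}$$

We take $K=\lceil113\ln(4TU/\delta)\rceil$.

### 4.3 DEWA-F

**Algorithm 1 (DEWA-F).** Initialize $w_i=1$ and $m_i=2$ for all $i$. On each day:

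1. Announce $p_i=w_i/\sum_{i'}w_{i'}$. For each $i$ with $m_i\notin[np_i,\,np_i+3]$, *reset* $m_i$ to $\lceil np_i\rceil+1$.
2. After the day's data are fixed, select level $u\in\{0,\dots,U-1\}$ with probability $q_u$. With the remaining probability, end the day.
3. Tell the servers $m$. In the broadcast model, send the whole vector in unary. In the message-passing model, send only the resets not yet reported.
4. Set $v^U=0$. For $e=U-1,\dots,u$, compute $y^e=\mathrm{Est}(e)$ and $v_i^e=\max\{y_i^e,\ v_i^{e+1}-a_{e+1}\}$.
5. Set $Z_i=(v_i^u-v_i^{u+1})/(4a_u)$ and update $w_i\leftarrow w_i/(1+Z_i)$.

Step 4 ensures $Z_i\ge-1/2$, so the weights stay positive. The protocol stops communicating if it reaches the budget in Theorem 5.1.

## 5 Formal Guarantees

All proofs are in Appendix B. Let $c_0=19200$ and $R_0=1/(4000c_0)$. We have not optimized constants.

### 5.1 Upper Bound

**Theorem 5.1.** Let $0<\delta\le1/2$ and $\sqrt{2\Lambda/T}\le\rho\le1/4000$. For every $f$ and every strong adversary, DEWA-F has regret at most $(99+640U)\rho$ with probability at least $1-6\delta$. It uses

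- $\tilde O(\Gamma(\rho))$ bits in the broadcast model, with servers that store nothing between days;
- $\tilde O(\Gamma(\rho)+ns/\rho)$ bits in the message-passing model.

In either model, a variant with the same regret guarantee uses $\tilde O(\Gamma_\infty(\rho))$ bits.

### 5.2 Lower Bound

**Theorem 5.2.** Let $\sqrt{\ln n/T}\le R\le1/c_0$. For every $f$,

- $\mathsf C(R)\ge\Gamma(c_0R)/80$ in the broadcast model;
- $\mathsf C(R)=\Omega\big(\Gamma(c_0R)/(\kappa+\log T)\big)$ in the message-passing model.

The proof turns any learner into an estimator. We split the horizon into $k$ blocks and repeat one unknown input throughout each block. The adversary also gives each expert a rebate on the days when its probability is below a threshold. A potential argument shows that, unless the regret is large, an expert's average rebate in a typical block approximates its unknown cost. The coordinator can compute the rebates from its own distributions, and a typical block uses an $O(1/k)$ fraction of the communication.

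### 5.3 Characterization

**Theorem 5.3 (Main theorem).** Let $\sqrt{2\ln(60n)/T}\le R\le R_0$. In the broadcast model, for every $f$,

$$\mathsf C(R)=\Omega\big(\Gamma(c_0R)\big)\qquad\text{and}\qquad \mathsf C\big(c_0R\log_2\tfrac1R\big)=\tilde O\big(\Gamma(R)\big).$$

If $\kappa=\tilde O(1)$ and $R\le1/s$, the same holds in the message-passing model, with $\tilde\Omega$ in place of $\Omega$.

**Corollary 5.4.** Let $\sqrt{2\ln(60n)/T}\le R\le R_0$. Suppose a broadcast protocol achieves regret $R$ with $C$ bits. Then a broadcast protocol whose servers store nothing between days achieves regret $O(R\log\frac1R)$ with $\tilde O(C)$ bits.

## 6 Applications

The following form of the lower bound is often the easiest to use.

**Theorem 6.1.** Fix $\gamma\in(0,1/2]$ and let $\sqrt{\ln n/T}\le R\le\gamma/(40c_0)$. In the broadcast model, $\mathsf C(R)=\Omega_\gamma(\mathsf M(\gamma)/R^2)$. In particular, for $\sqrt{\ln n/T}\le R\le R_0$, every $f$ requires $\Omega(n/R^2)$ bits in both models.

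A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms, Orlicz norms, and the sum of the $r$ largest absolute values. For a two-party Boolean $f$, let $\mathrm{IC}_\mu(f,\epsilon)$ be the infimum of $I(X;\Pi\mid Y)+I(Y;\Pi\mid X)$ over protocols $\Pi$ that compute $f$ with error at most $\epsilon$ on $(X,Y)\sim\mu$.

**Theorem 6.2.** Let $R$ be at least a large constant times $\log^2(nT)/\sqrt T$ and at most a small constant. In (a) and (b), local costs are $O(\log(nsT))$-bit numbers in $[0,1]$, including $0$ and $1$.

(a) Let $f$ be a symmetric norm with $f(1,0,\dots,0)=1$, restricted to vectors of norm at most $1$. In the broadcast model, $\mathsf C(R)=\tilde\Theta((n+s)/R^2)$.

(b) Let $f$ be the $r$-th largest or $r$-th smallest local cost, with $r\le(s+1)/2$. In the broadcast model, $\mathsf C(R)=\tilde\Theta((nr+s)/R^2)$. For the median, $\mathsf C(R)=\tilde\Theta(ns/R^2)$ in both models.

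(c) Let $s=2$ and let $f$ be Boolean. In both models, $\mathsf C(R)=\Omega(n\,\mathrm{IC}_\mu(f,\epsilon)/R^2)$ for every $\mu$ and every fixed $\epsilon\in(0,1/2)$, with constants depending on $\epsilon$. For disjointness of subsets of $[d]$, $\mathsf C(R)=\tilde\Theta(nd/R^2)$.

Thus the savings that Jia et al. obtained for the sum and the maximum extend, with broadcast, to every symmetric norm. For the median, it is near-optimal to collect all the data on $\tilde O(1/R^2)$ random days.

## A Preliminaries

### A.1 The Error Function

The function $h_a(z)$ is nondecreasing in $|z|$ and nonincreasing in $a$. It also satisfies

$$h_a(z+z')\le2h_a(z)+2h_a(z'),\qquad |z|\le h_a(z)+\sqrt{a\,h_a(z)}. \tag{4}$$

The first inequality holds because $\sqrt{h_a}$ is concave and increasing in $|z|$ and vanishes at $0$, so it is subadditive. In the second, one of the two terms on the right equals $|z|$.

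### A.2 Amplification

**Lemma A.1.** Suppose a protocol returns an $(a,\rho)$-estimate with probability at least $2/3$. The coordinatewise median of $K$ independent runs is an $(a,10\rho)$-estimate with probability at least $1-e^{-K/113}$.

*Proof.* By Hoeffding's inequality, at least $3K/5$ runs succeed with the stated probability. In each coordinate, at least $K/10$ successful runs are then at or above the median, and at least $K/10$ are at or below it. So the median is at most $l_i+a$. Also, at least $K/10$ successful runs have absolute error at least that of the median. Hence the median's $h_a$-error is at most $10/K$ times the total $h_a$-error of the successful runs in that coordinate. Sum over the coordinates. ∎

### A.3 Mean Squared Error

**Lemma A.2.** In either model, if $\gamma\in(0,1/2]$ and $\rho\le\gamma/40$, then $\Gamma(\rho)=\Omega_\gamma(\mathsf M(\gamma)/\rho^2)$. Moreover $\mathsf M(1/100)\ge n/2$. Consequently $\Gamma(\rho)=\Omega(n/\rho^2)$ for $\rho\le1/4000$.

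*Proof.* Let $k=\lfloor\gamma/(20\rho^2)\rfloor\ge\gamma/(40\rho^2)$ and $a=k\rho\ge1$. Then $h_a(z)=z^2/a$ on $[-1,1]$, so an $(a,10\rho)$-estimate has mean squared error at most $10a\rho\le\gamma/2$. Lemma A.1 with failure probability $\gamma/2$ gives

$$\mathsf M(\gamma)\le O(\log\tfrac1\gamma)\,\mathsf E(k\rho,\rho)\le O(\log\tfrac1\gamma)\,\Gamma(\rho)/k.$$

For the second claim, draw the $x_i$ independently and uniformly from $\{\xi^0,\xi^1\}$. Fix coins for which the mean squared error is at most $1/100$. Rounding $y$ recovers the $n$ uniform bits $l_i$ with average error probability at most $0.04$. By Fano's inequality, the transcript has entropy at least $n(1-H_2(0.04))\ge n/2$, where $H_2$ is binary entropy. This entropy is at most the cost. ∎

## B Proofs

### B.1 Lemma 4.1

By Lemma A.1, with the stated probability all four groups receive $(a_u,10\rho)$-estimates. Then every copy of expert $i$ has estimate at most $l_i+a_u$, and the $h_{a_u}$-errors of all copies sum to at most $40n\rho$. At least half of the copies of $i$ have absolute error at least $|y_i-l_i|$. Therefore

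$$\sum_i p_i\,h_{a_u}(y_i-l_i)\le\frac1n\sum_i m_i\,h_{a_u}(y_i-l_i)\le80\rho.\qquad∎$$

### B.2 Theorem 5.1

Since $2^U<2/\rho^2$, we have $\sum_{u<U}q_u\le2\Lambda/(\rho^2T)\le1$, so Step 2 is well defined. Step 1 maintains $m_i\ge np_i>0$ and $\sum_i m_i\le4n$.

For the analysis, generate all of $y^0,\dots,y^{U-1}$ on every day, independently of the level selected. Replace any $y^u$ that violates (3) by $l^t$. By Lemma 4.1 and the choice of $K$, this alters the run with probability at most $\delta$. So we may assume that (3) always holds. Let $\mathbb E_t$ denote expectation over the level selected on day $t$, given the past, the day's data and the vectors $y^u$.

**The vectors $v^u$ satisfy (3).** This holds for $v^U=0$, because $a_U\ge1/\rho$. Suppose it holds for $v^{u+1}$. Then $v_i^{u+1}-a_{u+1}\le l_i$, so either $v_i^u=y_i^u$ or $y_i^u<v_i^u\le l_i$. In both cases $v_i^u\le l_i+a_u$ and $|v_i^u-l_i|\le|y_i^u-l_i|$. Hence it holds for $v^u$.

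Put $d^u=v^u-v^{u+1}$. From (3), (4) and Jensen's inequality,

$$\sum_i p_i\,h_{4a_u}(d_i^u)\le320\rho,\qquad \sum_i p_i\,|v_i^0-l_i|\le(80+\sqrt{80})\rho\le89\rho. \tag{5}$$

**Regret.** Set $Z=0$ on days when no level is selected. Let $\eta=\Lambda/(4\rho T)$, which equals $q_u/(4a_u)$ for every $u$. Then $\mathbb E_tZ_i=\eta\sum_u d_i^u=\eta v_i^0$. Since $v_i^0\le l_i^t+\rho$,

$$\mathbb E_t[1+Z_i]\le\exp\big(\eta(l_i^t+\rho)\big). \tag{6}$$

For $z\ge-1/2$ we have

$$\frac1{1+z}=1-z+\frac{z^2}{1+z}\le1-z+2\min\{z^2,|z|\}.$$

When level $u$ is selected, $\min\{Z_i^2,|Z_i|\}=h_{4a_u}(d_i^u)/(4a_u)$. So by (5), the total weight $W^t=\sum_i w_i^t$ satisfies

$$\mathbb E_t\frac{W^{t+1}}{W^t}\le1-\eta\langle p^t,v^0\rangle+640U\eta\rho\le\exp\big(-\eta\langle p^t,l^t\rangle+(89+640U)\eta\rho\big). \tag{7}$$

In each of (6) and (7), divide the random variable by the bound and take the product over days. This gives a nonnegative supermartingale starting at $1$. Apply Markov's inequality with failure probability $\delta/n$ for each $i$ in (6), and $\delta$ in (7). Since $W^1=n$, with probability at least $1-2\delta$ we get

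$$-\ln w_i^{T+1}\le\eta\sum_t l_i^t+\eta\rho T+\Lambda\quad\text{for all } i,$$

$$\ln W^{T+1}\le-\eta\sum_t\langle p^t,l^t\rangle+(89+640U)\eta\rho T+\Lambda.$$

Add these, and use $W^{T+1}\ge w_i^{T+1}$ and $2\Lambda=8\eta\rho T$. For every $i$,

$$\frac1T\sum_t\big(\langle p^t,l^t\rangle-l_i^t\big)\le(98+640U)\rho.$$

By the Azuma–Hoeffding inequality, drawing the experts $i_t$ adds at most $\rho$, except with probability $e^{-2T\rho^2}\le\delta$.

**Communication.** By Chernoff's bound, every level $u$ is selected at most $3\cdot2^u\Lambda$ times, except with probability $\sum_u e^{-2^u\Lambda}\le2\delta$. Assume this event. One selection of level $u$ spends at most

$$4K\sum_{e=u}^{U-1}\mathsf E(a_e,\rho)\le8K\,2^{-u}\,\Gamma(\rho)$$

bits in Step 4. So Step 4 costs at most $24KU\Lambda\,\Gamma(\rho)$ in total.

In the broadcast model, Step 3 costs at most $5n$ bits on each of at most $6\Lambda/\rho^2$ days. This is $O(\Lambda\Gamma(\rho))$ by Lemma A.2. The servers use only the current day's data and messages.

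In the message-passing model, a reset costs $O(s\log n)$ bits. Flags that distinguish resets from other messages add a constant factor. Initially, and right after a reset, $m_i-np_i\in[1,2)$. So $np_i$ moves by more than $1$ before the next reset of $i$, and there are at most $n\sum_t\|p^{t+1}-p^t\|_1$ resets. On a day with level $u$, (4) and (5) give

$$\|p^{t+1}-p^t\|_1\le2\sum_i p_i\Big|\frac1{1+Z_i}-1\Big|\le4\sum_i p_i|Z_i|\le\frac{320\rho+\sqrt{1280\,a_u\rho}}{a_u}=O(2^{-u/2}).$$

The number of resets is therefore $O(n\Lambda\sum_{u<U}2^{u/2})=O(n\Lambda/\rho)$, as required. The failure probabilities add up to $6\delta$.

**The variant.** Replace $\mathrm{Est}(u)$ by the median of $K$ runs of an optimal protocol for $\mathsf E_\infty(2^{u/2}\rho)$. When a majority of the runs succeed, (3) holds for every $p$. So Step 3 can be omitted, and the same analysis gives cost $\tilde O(\Gamma_\infty(\rho))$. ∎

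### B.3 Theorem 5.2

Let $\mathcal A$ be a protocol of cost $C$ that has regret at most $R$ with probability at least $9/10$. Put $\rho=c_0R$ and fix an integer $1\le k\le\rho^{-2}$, so that $k\le T$. We construct a one-day protocol for $(k\rho,\rho)$-estimates. Set

$$N=n-1,\qquad n'=\lceil n/2\rceil,\qquad B=\lfloor T/k\rfloor,\qquad \alpha=k\rho/60.$$

Then $B\ge T/(2k)$, and hence

$$B\alpha\ge160RT. \tag{8}$$

Let $\phi$ be the convex function with $\phi(0)=0$ and

$$\phi'(z)=\min\big\{\tfrac12,\ \max\{0,\ \tfrac14+\tfrac z8\}\big\}.$$

Write $D(z',z)=\phi(z')-\phi(z)-\phi'(z)(z'-z)\ge0$. We use three properties:

$$\phi(z)\le\tfrac12\max\{z,0\};\qquad \phi(z)\le-\tfrac3{16}\ \text{ if } z\le-1;\qquad D(z+e,z)\ge\tfrac1{16}\min\{e^2,|e|\}\ \text{ if } |z|\le1. \tag{9}$$

The first two follow from $0\le\phi'\le1/2$ and $\phi(-1)=-3/16$. The third is an equality for $|e|\le1$, since $\phi''=1/8$ on $(-2,2)$. It extends to $|e|>1$ by convexity in $e$.

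Fix any distribution $\mu$ on $\mathcal X^{n'}$. The following adversary plays $k$ blocks of $B$ days. Expert $n$ serves as a reference.

**Algorithm 2 (Adversary).** Initialize $z^1=0\in\mathbb R^N$. For $b=1,\dots,k$:

1. Call expert $i\le N$ *live* if $z_i^b\ge-1$. Draw a fresh $X^b\sim\mu$ and assign its entries to the first $n'$ live experts. Assign $\xi^0$ to all other experts, including $n$. Let $\lambda_i^b$ be the value of $f$ on the input assigned to $i$.
2. On each day $t$ of the block, observe $p^t$ and define the rebates
$$g_i^t=\mathbf 1\big[p_i^t<\phi'(z_i^b)/N\big]\ \text{ for } i\le N,\qquad g_n^t=0.$$
Toss a fair coin. On heads, give each expert its assigned input. On tails, give expert $i$ the input $\xi^{1-g_i^t}$. The mean cost of expert $i$ is $\bar l_i^t=\frac12(1+\lambda_i^b-g_i^t)$.
3. At the end of the block, let $y_i^b$ be the average of $g_i^t$ over the block. For $i\le N$, set $z_i^{b+1}=z_i^b+(y_i^b-\lambda_i^b)/\alpha$.
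4. Compute $G_b=\max_{i\in[n]}\sum_{t\le bB}\big(\langle p^t,\bar l^t\rangle-\bar l_i^t\big)$. If $G_b>5RT$, *quit*.

After quitting, or after block $k$, the adversary gives $\xi^0$ to every expert. The next lemma shows, by induction on $b$, that Step 1 always finds enough live experts.

**Lemma B.1.** Suppose the adversary completes blocks $1,\dots,b$ without quitting. Then:

1. $z_i^{b+1}\le1$ for all $i\le N$;
2. at least $n'$ experts have $z_i^{b+1}\ge-1$;
3. $\displaystyle\sum_{b'\le b}\ \sum_{i\text{ live in block }b'}h_\alpha(y_i^{b'}-\lambda_i^{b'})\le N\alpha$.

*Proof.* On every day $t$ of a block $b'$, and for every $i\le N$,

$$\big(p_i^t-\phi'(z_i^{b'})/N\big)\big(\lambda_i^{b'}-g_i^t\big)\ge0. \tag{10}$$

Indeed, if the first factor is negative, then $g_i^t=1\ge\lambda_i^{b'}$. Otherwise $g_i^t=0\le\lambda_i^{b'}$.

Since $\bar l_n^t=1/2$, we have $\langle p^t,\bar l^t\rangle-\frac12=\frac12\sum_{i\le N}p_i^t(\lambda_i^{b'}-g_i^t)$. Apply (10) and sum over days:

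$$\sum_{t\le bB}\Big(\langle p^t,\bar l^t\rangle-\frac12\Big)\ \ge\ -\frac{B\alpha}{2N}\sum_{b'\le b}\sum_{i\le N}\phi'(z_i^{b'})\,(z_i^{b'+1}-z_i^{b'})\ =\ \frac{B\alpha}2\Big(\Delta-\frac1N\sum_{i\le N}\phi(z_i^{b+1})\Big),$$

where $\Delta=\frac1N\sum_{b'\le b}\sum_{i\le N}D(z_i^{b'+1},z_i^{b'})\ge0$.

Next, $\sum_{t\le bB}(\frac12-\bar l_i^t)$ equals $\frac{B\alpha}2z_i^{b+1}$ for $i\le N$, and equals $0$ for $i=n$. Let $\zeta=\max\{0,\max_i z_i^{b+1}\}$. Using $G_b\le5RT$ and (8),

$$\zeta+\Delta-\frac1N\sum_{i\le N}\phi(z_i^{b+1})\le\frac{2G_b}{B\alpha}\le\frac1{16}.$$

Let $\beta$ be the fraction of $i\le N$ with $z_i^{b+1}<-1$. By (9), the average of $\phi(z_i^{b+1})$ is at most $\zeta/2-3\beta/16$. Therefore

$$\frac\zeta2+\frac{3\beta}{16}+\Delta\le\frac1{16}.$$

All three terms are nonnegative. So $\zeta\le1/8$, which gives claim 1. Also $\beta\le1/3$, so at least $\lfloor N/2\rfloor+1=n'$ experts remain live, which gives claim 2.

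Finally, an expert live in block $b'\le b$ has $|z_i^{b'}|\le1$, by claim 1 for the preceding block or because $z^1=0$. By (9), its term in $N\Delta$ is at least $h_\alpha(y_i^{b'}-\lambda_i^{b'})/(16\alpha)$. So $\Delta\le1/16$ gives claim 3. ∎

**Lemma B.2.** The adversary quits with probability at most $1/10+1/128$.

*Proof.* Set $\bar l^t=0$ on the days after the last block played. For each $i$, the variables

$$(l^t_{i_t}-l_i^t)-(\langle p^t,\bar l^t\rangle-\bar l_i^t)$$

are martingale differences, because the day's coin is independent of the draw of $i_t$. Given the past, each lies in an interval of length $2$. By Azuma–Hoeffding, their sum is below $-4RT$ with probability at most $e^{-8R^2T}\le n^{-8}$. This happens for some $i$ with probability at most $n^{-7}\le1/128$.

If it happens for no $i$ and the adversary quits, then $\mathcal A$ has regret greater than $R$. That has probability at most $1/10$. ∎

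**A typical block gives an estimate.** Choose $b\in[k]$ uniformly and independently of the run. Call the outcome *good* if

- the adversary never quits,
- $\mathcal A$ sends at most $40C/k$ bits during block $b$, and
- $\sum_{i\text{ live in block }b}h_\alpha(y_i^b-\lambda_i^b)\le30N\alpha/k$.

By Lemmas B.1 and B.2 and Markov's inequality over $b$, the outcome fails to be good with probability at most

$$\frac1{10}+\frac1{128}+\frac1{40}+\frac1{30}<\frac16.$$

In a good outcome, every live expert has $y_i^b-\lambda_i^b=\alpha(z_i^{b+1}-z_i^b)\le2\alpha$. Recall that $k\rho=60\alpha$. So on the $n'$ experts that carry $X^b$,

$$y_i^b\le\lambda_i^b+k\rho,\qquad \sum_i h_{k\rho}(y_i^b-\lambda_i^b)\le n\rho/2. \tag{11}$$

**Simulation in the broadcast model.** The parties receive a distributed input $X\sim\mu$. With public coins they sample $b$, the inputs $X^1,\dots,X^{b-1}$, the adversary's coin tosses, and all coins of $\mathcal A$, including those that draw the $i_t$. Every party then computes the first $b-1$ blocks without communication. This gives them $z^b$ and the complete state of every server. They abort if the adversary has already quit.

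They now run block $b$ with $X^b=X$, sending the bits that $\mathcal A$ prescribes. The distribution $p^t$ is determined by the coins and the transcript, so every server knows $g^t$. Each server can therefore form its own part of the input on every simulated day. The parties abort if the block needs more than $40C/k$ bits. Otherwise the coordinator outputs the entries of $y^b$ that correspond to $X$.

The simulated blocks have the same distribution as in a real run. So (11) holds with probability at least $5/6$ when $X\sim\mu$.

The distribution $\mu$ was arbitrary and $\mathcal X^{n'}$ is finite. By the minimax theorem, a single public-coin protocol of cost at most $40C/k$ achieves (11) with probability at least $5/6$ on every input. Run it on both halves of an input in $\mathcal X^n$, padding with $\xi^0$ if $n$ is odd. With probability at least $2/3$, the result is a $(k\rho,\rho)$-estimate. Thus $k\,\mathsf E(k\rho,\rho)\le80C$ for every $k$, that is, $\Gamma(\rho)\le80C$.

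**Simulation in the message-passing model.** We make two changes. Before each simulated bit, the coordinator tells the server involved the current simulated day. It also forwards every simulated bit to the $\kappa$ servers on which $\xi^0$ and $\xi^1$ differ.

Those $\kappa$ servers can replay the coordinator and compute $g^t$ for all days up to the current one. The inputs of the other servers do not depend on $g^t$. Each simulated bit now costs $O(\kappa+\log T)$ bits, and the rest of the proof is unchanged. ∎

### B.4 Theorem 5.3, Corollary 5.4 and Theorem 6.1

For Theorem 5.3, combine Theorem 5.2 with Theorem 5.1 at $\rho=R$ and $\delta=1/60$. Note that $99+640U\le c_0\log_2(1/R)$. If $R\le1/s$, then $ns/R\le n/R^2=O(\Gamma(R))$ by Lemma A.2.

For Corollary 5.4, Theorem 5.2 gives $\Gamma(c_0R)\le80C$. Apply Theorem 5.1 with $\rho=c_0R$ and $\delta=1/60$.

Theorem 6.1 follows from Theorem 5.2 and Lemma A.2. Broadcast lower bounds apply to message passing, since a message-passing protocol can be run over a broadcast channel. ∎

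### B.5 Theorem 6.2

For the upper bounds we bound $\Gamma_\infty$, and apply Theorem 5.1 with $\rho=R/(c_0\log_2T)$ and $\delta=1/60$. For the lower bounds we bound $\mathsf M$, and apply Theorem 6.1.

**Upper bound in (b).** Replacing each local cost $x$ by $1-x$ preserves $\mathsf E_\infty$ and $\mathsf M$, so it suffices to treat the $r$-th largest. We extend the random-order scan that Jia et al. use for the maximum.

Visit the servers in a public random order. A server announces its value for expert $i$ if that value is among the $r$ largest so far, with ties broken by server index. The $m$-th server visited does so with probability $\min\{1,r/m\}$. So the scan finds the $r$ largest values of every expert with $\tilde O(nr+s)$ expected bits. Truncating by Markov's inequality gives $\mathsf E_\infty(0)=\tilde O(nr+s)$, and hence $\Gamma_\infty(\rho)=\tilde O((nr+s)/\rho^2)$. In the message-passing model, sending all the data gives $\Gamma_\infty(\rho)=\tilde O(ns/\rho^2)$.

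**Upper bound in (a).** We use subsampling, as streaming algorithms for symmetric norms do (Błasiok et al., 2017). Fix $\epsilon\le1$, and let $r$ be a large constant times $\epsilon^{-2}\log(ns)$. For each $u=0,\dots,\lceil\log_2s\rceil$, publicly sample each server with probability $2^{-u}$. Use the scan above to find each expert's $r$ largest sampled values.

For an expert with local costs $x$, let $N_x(\tau)=|\{j:x_j>\tau\}|$. Given $\tau$, the coordinator finds the least $u$ at which fewer than $r$ sampled values exceed $\tau$. It sets $\hat N(\tau)$ to $2^u$ times their number.

Each expert has at most $s+1$ distinct threshold sets. By Chernoff's bound and a union bound, with probability at least $5/6$, every sampled count with mean at least $r/4$ is within a factor $1\pm\epsilon/3$ of its mean. On this event,

$$\hat N(\tau)\in(1\pm\epsilon/3)\,N_x(\tau)\quad\text{for all }\tau\ge0. \tag{12}$$

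Indeed, if $N_x(\tau)<r$, then $u=0$ and the count is exact. Otherwise some level has mean in $[r/4,r/2)$ and thus count below $r$, so the level used has mean at least $r/4$.

The coordinator outputs $f(x')$ for any $x'\in\mathcal X$ that satisfies (12). Then $N_{x'}\le(1+\epsilon)N_x$ and $N_x\le(1+\epsilon)N_{x'}$. The sum of the $m$ largest entries of $x$ is $\int_0^\infty\min\{m,N_x(\tau)\}\,d\tau$, so these sums for $x$ and $x'$ also agree within a factor $1+\epsilon$.

We now use Fan's dominance principle (Bhatia, 1997, Chapter IV). If, for every $m$, the $m$ largest entries of one nonnegative vector sum to at most those of another, then every symmetric norm of the first is at most that of the second. Since $f\le1$ on $\mathcal X$, this gives $|f(x')-f(x)|\le\epsilon$.

Truncating at six times the expected cost gives $\mathsf E_\infty(\epsilon)=\tilde O(n/\epsilon^2+s)$. Hence $\Gamma_\infty(\rho)=\tilde O((n+s)/\rho^2)$.

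**The bound $\mathsf M(1/100)=\Omega(s)$ in (a) and (b).** Give every expert the same base input. In (a) it is the zero vector. In (b) it has $r-1$ ones and zeros elsewhere. All costs are then $0$, and there are at least $s/2$ servers each of which makes all costs $1$ by raising its values to $1$.

Suppose a protocol uses at most $s/4$ bits. A random one of these servers is silent on the base input with probability at least $1/2$. In that case, raising its values does not change the output. Since $y^2+(1-y)^2\ge1/2$, some input has mean squared error at least $1/8$. So $\mathsf M(1/100)>s/4$. Together with Lemma A.2, this completes (a).

**The bound $\mathsf M(1/100)=\Omega(nr)$ in (b).** This is a version of the gap-majority bound of Woodruff and Zhang (2012). We prove it by a variance argument in the style of Braverman et al. (2020).

Let $m=2r-1$ servers hold independent uniform bits for every expert, and let the others hold $0$. Write the bits as signs $\sigma_{ij}$, and put $S_i=m^{-1/2}\sum_j\sigma_{ij}$. Then $2l_i-1=\operatorname{sign}S_i$. Fix coins for which the mean squared error is at most $1/100$, and let $\Pi$ be the transcript.

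Since $\mathbb ES_i^2=1$ and $\mathbb ES_i^4\le3$, Hölder's inequality gives $\mathbb E|S_i|\ge1/\sqrt3$. By Cauchy–Schwarz,

$$\frac1n\sum_i\mathbb E\big[S_i(2y_i-1)\big]\ge\frac1{\sqrt3}-\frac15\ge\frac13.$$

The value $2y_i-1\in[-1,1]$ is a function of $\Pi$. Hence $\frac1n\sum_i\mathbb E\big[\mathbb E[S_i\mid\Pi]^2\big]\ge1/9$.

Given $\Pi$, the servers' inputs remain independent, so their conditional variances add. With $\beta_{ij}=\mathbb E[\sigma_{ij}\mid\Pi]$,

$$\mathbb E\big[\mathbb E[S_i\mid\Pi]^2\big]=1-\mathbb E\operatorname{Var}(S_i\mid\Pi)=\frac1m\sum_j\mathbb E\beta_{ij}^2.$$

Pinsker's inequality gives $\mathbb E\beta_{ij}^2\le2I(\sigma_{ij};\Pi)$. Independence of the bits gives $\sum_{i,j}I(\sigma_{ij};\Pi)\le H(\Pi)$. So $H(\Pi)\ge nm/18$, which completes (b).

**Part (c).** Take an optimal protocol for $\mathsf M(\epsilon/4)$. Apply a public random permutation to the $n$ instances and round the outputs. Under $\mu^n$, each instance is then answered with error at most $\epsilon$. The two servers can simulate the coordinator themselves.

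The direct sum theorem (Braverman and Rao, 2011) states that a protocol with error at most $\epsilon$ on each of $n$ independent copies under $\mu$ uses at least $n\,\mathrm{IC}_\mu(f,\epsilon)$ bits. So $\mathsf M(\epsilon/4)\ge n\,\mathrm{IC}_\mu(f,\epsilon)$.

For disjointness on $[d]$, there are a constant $\epsilon>0$ and a distribution $\mu$ with $\mathrm{IC}_\mu(f,\epsilon)=\Omega(d)$ (Bar-Yossef et al., 2004; Braverman, 2012). Sending all the data gives $\mathsf E_\infty(0)\le2nd$, which yields the matching upper bound. ∎

## C Comparison with Jia et al. (2024)

**Adversary and memory.** Their lower bound allows an oblivious adversary, but restricts each server to $O(n/(sTR^2)+1)$ memory. Ours has no memory restriction, and uses the strong adversary for which their protocols are stated.

One of the two assumptions is necessary. Against an oblivious adversary, a single server with enough memory can divide the horizon into $O(\log n/R^2)$ blocks, run EWA on the block averages, and report one sampled expert per block. This takes only $O(\log^2n/R^2)$ bits. We do not characterize the oblivious case.

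**The $Ts$ term.** Their $\Omega(Ts)$ bound applies to protocols that must also decide, on every day, whether the chosen expert's cost is nonzero. Like Woodruff and Zhou (2026), we require only low regret.

**Remaining gaps.** Our upper and lower bounds differ by polylogarithmic factors in communication and by a factor $O(\log\frac1R)$ in regret. In the message-passing model, the factor $\kappa$ and the term $ns/R$ can leave a larger gap outside the range of Theorem 5.3. The term $ns/R$ can be dropped whenever $\Gamma_\infty=\tilde O(\Gamma)$.
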